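# Ranking with submodular functions on a random budget: optimal approximation with arbitrary item costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In *max-submodular ranking* (MSR), items with costs are ordered so as to maximize a sum of non-decreasing submodular functions, each evaluated on the prefix that fits its budget. Budgets represent the patience of users, and are often known only in distribution. We determine the best approximation ratio attainable with polynomially many value queries, for every set of allowed costs and every family of budget distributions. This threshold is the loss caused by sampling with replacement in a search game. One randomized scheme, polynomial for each fixed value of its accuracy parameter, approaches the threshold of every such model.

We then study the effect of costs. For families closed under rescaling of time, arbitrary costs can lower the unit-cost threshold $\alpha$, but never below $\alpha/(\alpha+1/e)$. One such family has threshold $1$ with unit costs and exactly $e/(e+1)$ with arbitrary costs. For the family of all convex survival functions, which includes budgets with non-increasing densities, the threshold with arbitrary costs is exactly $16/25>1-1/e$.

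## 1 Introduction

Submodular functions describe the value of a collection of partly redundant items, such as the results of a web search. A user rarely sees the whole collection. The items are presented in order, each takes time to consume, and the user leaves when out of patience.

Zhang, Tatti and Gionis (2022) formalize this situation as *max-submodular ranking* (MSR). Each user intent is a non-decreasing submodular function with its own budget, and one ranking must serve all intents. They obtain ratio $1/2$ for unit costs and $1/4-\varepsilon$ for arbitrary costs, and they ask how far the gap to the upper bound $1-1/e$ can be narrowed. (We write all ratios as fractions of the optimum.)

That upper bound comes from users who all stop at the same known moment. A search log gives a distribution of stopping times for each intent, and Zhang et al. (2023) list the need for known budgets as a limitation of MSR. Measures of retrieval quality also use such distributions, either as a discount on the rank or as a discount on the time spent reading (Smucker and Clarke, 2012). An application therefore fixes a *model*: the costs that items can have and the distributions that budgets can follow. We ask how well one can rank in a given model.

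We answer this question for all models. Our contributions are the following.

- We associate with each model $\mathcal M$ a number $\alpha(\mathcal M)$, defined by a search game that involves no submodular functions. One randomized scheme, which is not told the model, achieves expected ratio $\alpha(\mathcal M)-\varepsilon$ in polynomial time. The degree of the polynomial depends on $\varepsilon$ and $\mathcal M$.
- We prove that no algorithm with polynomially many value queries exceeds $\alpha(\mathcal M)$.
- For families closed under rescaling of time, we show that costs lower the threshold by a factor of at most $1+1/e$, and that this factor is attained. In particular, the threshold with costs is not determined by the unit-cost threshold alone being equal to it.
- For the family of all convex survival functions, we show that the threshold with arbitrary costs is exactly $16/25$.

Section 2 reviews earlier work, and Section 3 defines the problem and states the main theorem. Section 4 gives the algorithm and Section 5 the matching hardness result. Section 6 evaluates thresholds, and Section 7 concludes.

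## 2 Related work

**Submodular maximization.** Continuous greedy achieves $1-1/e$ under a matroid constraint (Calinescu et al., 2011). Polynomially many queries cannot do better, even under a cardinality constraint (Nemhauser and Wolsey, 1978). Our hardness proof hides an optimal set among decoys, as in that paper and in Vondrák (2013). Our treatment of small items is related to non-oblivious local search (Filmus and Ward, 2014) and its gradient versions (Q. Zhang et al., 2022; Pedramfar and Aggarwal, 2024). The difference is that we compete with many sets that share one budget. The rounding analysis follows Chekuri et al. (2014).

**Submodular ranking.** For unit costs, Asadpour et al. (2020) obtain $1-1/e$ by passing to item–position pairs, a device that we also use. For arbitrary costs, the best published ratio that we know of is the $1/4-\varepsilon$ mentioned above. Azar and Gamzu (2011) minimize cover times instead, generalizing min-sum set cover (Feige et al., 2004). The stretches of Section 6 correspond to the rounding kernels of Bansal et al. (2021) for that problem. Combining hard instances at many scales goes back to Feige et al.

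**Incremental knapsack.** With modular functions, MSR is the generalized incremental knapsack problem of Faenza et al. (2020). Both they and Zhang et al. (2022) handle large items by dynamic programming. Keeping the few heaviest items in the state is an idea of Faenza et al.

**Diversified web search.** For unit costs and the logarithmic discount of discounted cumulative gain (DCG), Bansal et al. (2010) and Abboud et al. (2022) give approximation schemes for explicit covering objectives. Liu et al. (2026) study exact algorithms and certificates for related measures.

## 3 Problem definition

We are given a set $V$ of $n$ items with positive rational costs $c(v)$. We also have value oracles for non-decreasing submodular functions $f_1,\dots,f_m$ with $f_i(\emptyset)=0$. We write $f(A\mid S)=f(A\cup S)-f(S)$.

A *patience curve* is a non-increasing function $\varphi:(0,\infty)\to[0,\infty)$, with the convention $\varphi(\infty)=0$. Curves can be evaluated at any point. Running times are measured in $n$, $m$, and the encoding length of the costs and of the values.

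**Problem 1 (MSR with random budgets).** Given a curve $\varphi_i$ for each $f_i$, find a permutation $\pi=(v_1,\dots,v_n)$, with prefixes $\pi_j$, that maximizes
$$\sum_{i=1}^m\sum_{j=1}^n\varphi_i(c(\pi_j))\,f_i(v_j\mid\pi_{j-1}).$$

If $\varphi_i(t)=\Pr[b_i\ge t]$, this is the expected MSR objective with random budgets $b_i$. Only arguments $t\ge\min_v c(v)$ matter, so after scaling $f_i$ every curve has this form, with $b_i=\infty$ allowed. We denote the optimum by $\mathrm{OPT}$.

A *model* $\mathcal M$ is a collection of pairs $(\mathcal C,\Phi)$, where $\mathcal C$ is a set of costs and $\Phi$ is a set of curves. An instance belongs to $\mathcal M$ if, for one of these pairs, its costs lie in $\mathcal C$ and its curves lie in $\Phi$. Our examples have a single pair. Several pairs can express conditions such as "there are at most three types of users."

**Search games.** A *game* over $(\mathcal C,\Phi)$ is a finite sequence of boxes. Box $j$ has $k_j$ cells, a cost $c_j\in\mathcal C$, and a reward curve $w_j$ that is a finite non-negative combination of curves from $\Phi$. One cell of each box holds a prize. A box is *single* if $k_j=1$ and *wide* otherwise.

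Opening all cells in order finishes box $j$ at time $d_j=\sum_{j'\le j}k_{j'}c_{j'}$. The *sweep value* of the game is $\sum_jw_j(d_j)$.

A *plan* is a finite sequence of visits to boxes, fixed in advance. A visit to box $j$ takes time $c_j$ and opens a uniformly random cell, independently of earlier visits. Thus $r$ visits find the prize with probability
$$q_j(r)=1-(1-1/k_j)^r .$$
Let $T_j$ be the time at which the first successful visit to box $j$ ends, or $\infty$ if there is none. The value of the plan is $\sum_j\mathbb E\,w_j(T_j)$. The *blind value* of the game is the supremum over all plans. Choosing the plan at random does not increase it.

For $k\ge2$, consider the games of $\mathcal M$ that have positive sweep value and whose wide boxes all have at least $k$ cells. Let $\alpha_k(\mathcal M)$ be the infimum of the blind value divided by the sweep value over these games, capped at $1$. This sequence is non-decreasing in $k$. The *threshold* of the model is
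$$\alpha(\mathcal M)=\lim_{k\to\infty}\alpha_k(\mathcal M).$$

Our main result follows from Theorems 2 and 3 below.

**Theorem 1.** *For every model $\mathcal M$ and every fixed $\varepsilon>0$, a randomized polynomial-time algorithm achieves expected ratio $\alpha(\mathcal M)-\varepsilon$ on $\mathcal M$. No randomized algorithm with polynomially many value queries guarantees an expected ratio larger than $\alpha(\mathcal M)$ on $\mathcal M$.*

To obtain an approximation algorithm for a model, it therefore suffices to describe plans. Here are two examples.

**Remark 1.** The *plain plan* takes the boxes in order and visits box $j$ exactly $k_j$ times. It earns $w_j(d_j)$ from a single box and at least $(1-1/e)w_j(d_j)$ from a wide box. Hence $\alpha(\mathcal M)\ge1-1/e$ for every model.

**Remark 2.** Consider positive integer costs and the DCG curve $\varphi(t)=1/\log_2(1+t)$. Modify the plain plan to visit each wide box $Lk_j$ times. Boxes before the first wide box are on time. Every other box has $d_j\ge k$, and its prize is found by time $Ld_j$ with probability at least $1-e^{-L}$. Since $\varphi(Lt)/\varphi(t)\to1$ as $t\to\infty$, the threshold is $1$.

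## 4 Knapsack constraints

**Theorem 2.** *For each fixed $k\ge2$ there is a randomized polynomial-time algorithm whose expected value is at least $(\alpha_k(\mathcal M)-O(1/k))\,\mathrm{OPT}$ on every instance of every model $\mathcal M$. The implied constant is absolute, and the algorithm does not depend on $\mathcal M$.*

We first turn an optimal ranking $\pi^*$ into a game. We then give an algorithm that does almost as well as any plan for this game, without knowing the game or the plan.

### Step 1: turning $\pi^*$ into a game

Let $\Delta_i(v)$ be the marginal gain of $v$ for $f_i$ over the items that precede $v$ in $\pi^*$. Extend $\Delta_i$ additively to sets. Submodularity gives
$$\Delta_i(S)\le f_i(S)\qquad\text{for all }S\subseteq V.\tag{1}$$
Disjoint sets $O_1,O_2,\dots\subseteq V$ define a game of the same model, with
$$k_j=|O_j|,\qquad c_j=\max_{v\in O_j}c(v),\qquad w_j=\sum_i\Delta_i(O_j)\varphi_i .$$
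The next lemma is a form of linear grouping (Fernandez de la Vega and Lueker, 1981). Put $\kappa=30k^3$.

**Lemma 1.** *There are disjoint sets $O_j$, each of size $1$ or $k$, whose game has sweep value at least $(1-1/k)\mathrm{OPT}$. Moreover, for every $x$, the single boxes of cost at most $x$ have total cost at most $\kappa x$.*

*Proof.* Let $\eta=1/(2k)$. Divide the items into cost classes $[\gamma,(1+\eta)\gamma)$, where $\gamma$ ranges over the powers of $1+\eta$. Number the items of each class in the order of $\pi^*$. Delete the items whose number has a given residue modulo $k$, choosing the residue so that they contribute at most $\mathrm{OPT}/k$ to the value of $\pi^*$.

In each class, the first $4k^2$ remaining items become single boxes. The following items form consecutive groups of $k$. The fewer than $k$ items left over become single boxes. Order all boxes by the position of their first member in $\pi^*$.

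We claim that $d_j$ is at most the time at which $\pi^*$ completes the first member $v$ of $O_j$. Consider a class that has $s$ items in $\pi^*$ up to and including $v$. If only single boxes of this class occur among boxes $1,\dots,j$, they cost no more than these $s$ items. Otherwise $s>4k^2$, and the class contributes to $d_j$ at most
$$(1+\eta)\gamma\bigl(s(1-1/k)+k\bigr)\le\gamma\bigl(s-s/(2k)+2k\bigr)\le\gamma s .$$
This is again at most the cost of the $s$ items. Summing over classes proves the claim, and hence the bound on the sweep value.

Each class has at most $5k^2$ single boxes, each of cost less than $2\gamma$. The values $\gamma\le x$ sum to at most $3kx$, which gives the second statement. ∎

Fix this game and a plan of value at least $(\alpha_k(\mathcal M)-2/k)\mathrm{OPT}$. We make two simplifications.

First, the algorithm reduces to deterministic budgets. Scale time so that costs are integers, and scale the functions so that $\varphi_i(\min_vc(v))\le1$. Let $M_0=\max_v\sum_i\varphi_i(c(v))f_i(\{v\})\le\mathrm{OPT}$. If $M_0=0$, every ranking is optimal. Otherwise, round each curve down to powers of $1-1/k$, and to zero where it is below $M_0/(k\sum_if_i(V))$. Keep the rounded curve constant beyond $c(V)$.

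On the relevant integers, each rounded curve is a non-negative combination of polynomially many indicators $\mathbf 1[t\le b]$, which binary search finds. We make one scaled copy of $f_i$ and of $\Delta_i$ for each indicator. No ranking gains value, and the plan loses at most a $1/k$ fraction of its value plus $\mathrm{OPT}/k$.

We may thus assume budgets $b_1\le\dots\le b_m\le\infty$. If $n_{ij}$ visits to box $j$ end by time $b_i$, the value of the plan is
$$\sum_{i,j}\Delta_i(O_j)\,q_j(n_{ij}).\tag{2}$$

Second, we keep only the first visit to each single box and the first $L=k^2$ visits to each wide box. This loses at most an $e^{-k}$ fraction of (2). The plan now has length at most $k^2c(V)$.

### Step 2: selecting small items

A plan may visit some boxes far more often than others. The following lemma lets us compete with all such choices at once.

Let $G$ be a non-decreasing submodular function on a set $E$, with $G(\emptyset)=0$. For $x\in\mathbb R_+^E$, let $X(x)$ contain each $p\in E$ independently with probability $1-e^{-x_p}$, and put $\bar G(x)=\mathbb E\,G(X(x))$. Define $\lambda_\ell=k^{\ell-1}/(k+1)^\ell$, so that
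$$\sum_{\ell\le r}\lambda_\ell=1-\Bigl(1-\frac1{k+1}\Bigr)^r.\tag{3}$$

**Lemma 2.** *Let $P\subseteq\mathbb R_+^E$ be an explicitly given polytope containing $0$, and let $M=\max_pG(\{p\})$. In time polynomial in the input size and $1/\xi$, one can compute a random $x\in P$ such that*
$$\mathbb E\,\bar G(x)\ge\sum_{\ell=1}^L\lambda_\ell G(A_\ell)-\xi M$$
*for all $A_1,\dots,A_L\subseteq E$ with $\frac1k\sum_\ell\mathbf 1_{A_\ell}\in P$.*

*Proof.* Let $Z$ be the polytope of tuples $z=(z_1,\dots,z_L)$ with $z_\ell\in[0,1]^E$ and $\frac1k\sum_\ell z_\ell\in P$. For $z\in Z$ put $x_\ell=\frac1k\sum_{\ell'>\ell}z_{\ell'}$ and $g_\ell=\nabla\bar G(x_{\ell-1})$.

The derivative $\partial_p\bar G(x)=\mathbb E\,G(p\mid X(x))$ is non-negative and non-increasing in $x$. Together with submodularity and monotonicity, this gives
$$\langle g_\ell,\mathbf 1_{A_\ell}\rangle\ge G(A_\ell)-\bar G(x_{\ell-1}),\qquad\langle g_\ell,z_\ell\rangle\le k\bigl(\bar G(x_{\ell-1})-\bar G(x_\ell)\bigr).$$
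Since $(k+1)\lambda_1=1$ and $(k+1)\lambda_{\ell+1}=k\lambda_\ell$, the weighted sum telescopes:
$$\begin{aligned}\sum_\ell\lambda_\ell\langle g_\ell,\mathbf 1_{A_\ell}-z_\ell\rangle&\ge\sum_\ell\lambda_\ell\bigl(G(A_\ell)-(k+1)\bar G(x_{\ell-1})+k\bar G(x_\ell)\bigr)\\&\ge\sum_\ell\lambda_\ell G(A_\ell)-\bar G(x_0).\end{aligned}\tag{4}$$

Run online gradient ascent over $Z$ for $T$ rounds. After playing $z$, use the reward vector with entries $\lambda_\ell G(p\mid X(x_{\ell-1}))$, computed from fresh samples. These entries lie in $[0,M]$, and their conditional expectation is $(\lambda_\ell g_\ell)_\ell$.

On a convex set of diameter $D$, with reward vectors of norm at most $B$, this algorithm has regret $O(DB\sqrt T)$ against every fixed point (see Shalev-Shwartz, 2012). So the left side of (4), averaged over the rounds, has expectation at most $O(M|E|L/\sqrt T)$. Take $T=O((|E|L/\xi)^2)$ and return the point $x_0$ of a uniformly random round. ∎

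### Step 3: selecting large items

Set $\Gamma=64k$, $\delta=1/(4k\kappa\Gamma^k)$ and $N=k(\Gamma^{k-1}/\delta+1)$. For an offset $u\in\{0,\dots,k-1\}$, define
$$R_a=\Gamma^{u+1+(a-1)k},\qquad\theta_a=\delta R_a\qquad(a=0,1,\dots).$$
Let $a^*$ be the first index with $R_{a^*+1}/\Gamma>k^2c(V)$.

The algorithm builds a ranking in blocks $0,\dots,a^*$. A *state* $(a,i,C)$ records the next block, the number of functions already served, and a set $C$ of at most $N$ remembered items. An *arc* from $(a,i_0,C)$ to $(a+1,i_1,C')$, with $i_1\ge i_0$, serves the functions in $I=\{i_0+1,\dots,i_1\}$. It is specified by sets
$$C=B_{i_0}\subseteq B_{i_0+1}\subseteq\dots\subseteq B_{i_1},\qquad C'\subseteq B_{i_1},$$
that satisfy
$$|B_{i_1}|\le N,\qquad c(B_{i_1}\setminus C')\le\frac{R_{a+1}}{16},\qquad c(B_i)\le b_i-R_a\mathbf 1[a\ge1]\quad(i\in I).\tag{5}$$
There are $(nm)^{O(N)}$ arcs for each block.

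Each arc is completed with small items. Let $E=\{(v,i):c(v)\le\theta_a,\ i\in I\}$. This set is empty for $a=0$, because $\theta_0<1$. For $X\subseteq E$, let $X_i$ be the set of items $v$ with $(v,i')\in X$ for some $i'\le i$. The function
$$G(X)=\sum_{i\in I}f_i(X_i\mid B_i)$$
is non-decreasing and submodular. For $a\ge1$, let $P$ consist of the vectors $x\ge0$ with
$$\mathrm{load}_i(x):=\sum_{(v,i')\in E,\ i'\le i}c(v)x_{v,i'}\ \le\ r_i:=\min\Bigl\{b_i-c(B_i)-\frac{R_a}2,\ \frac{R_{a+1}}{16}\Bigr\}\qquad(i\in I).$$

**Algorithm 1.** Do the following for each offset $u$, and return the best ranking found.

1. For every arc with $E\neq\emptyset$, compute $x$ by Lemma 2 with $\xi=1/(km)$, and sample $X=X(x)$. If $\mathrm{load}_i(\mathbf 1_X)>r_i+R_a/4$ for some $i\in I$, replace $X$ by $\emptyset$. For the other arcs, let $X=\emptyset$.
2. Give each arc the weight $\sum_{i\in I}f_i(B_i\cup X_i)$.
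3. Find a heaviest path from $(0,0,\emptyset)$ to a state of the form $(a^*+1,m,C)$.
4. For $i=1,\dots,m$, append the items of $B_i\cup X_i$ that are not yet ranked. Then append all remaining items.

**Observation 1.** *The value of the ranking is at least the weight of the path.*

*Proof.* Call the small items chosen in a block, and the items of $B_{i_1}\setminus C'$, *forgotten* in that block. In block $a$ they cost at most $R_{a+1}/8+R_a/4\le3R_{a+1}/16$. Hence, for $a\ge1$, the items forgotten before block $a$ cost at most $R_a/4$. All other earlier items lie in $C$.

So if function $i$ is served in block $a\ge1$, the prefix built up to step $i$ costs at most
$$R_a/4+c(B_i)+r_i+R_a/4\le b_i .$$
For $a=0$, the prefix fits by (5). In both cases it contains $B_i\cup X_i$. ∎

**Observation 2.** *If $\frac1k\sum_\ell\mathbf 1_{A_\ell}\in P$, the expected weight of the arc is at least*
$$\sum_{i\in I}f_i(B_i)+\Bigl(1-\frac1k\Bigr)\sum_\ell\lambda_\ell G(A_\ell)-\frac{\mathrm{OPT}}{km}.$$

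*Proof.* By (5), each small item fits every budget in $I$, so $M\le\mathrm{OPT}$ in Lemma 2. It remains to bound the loss from discarding $X$.

Fix $x$ and order $E$ by its second coordinate. The loads of $X$ are partial sums of independent variables. Their means are at most $r_i$, and the total variance is at most $\theta_aR_{a+1}/16$. Conditioning on $p\in X$ adds at most $\theta_a\le R_a/8$ to a load. By Kolmogorov's inequality, the conditional probability of discarding is at most
$$\frac{\theta_aR_{a+1}/16}{(R_a/8)^2}=4\delta\Gamma^k\le\frac1k .$$

Write $G(X)=\sum_{p\in X}G(p\mid X\cap E_{<p})$. Given $p\in X$, both the term of $p$ and the indicator that $X$ is kept are non-increasing in the other coordinates. By Harris's inequality they are non-negatively correlated. So at least a $1-1/k$ fraction of $\bar G(x)$ is retained. ∎

### Step 4: following the plan

We now find a path that is almost as good as the plan. Budgets may be tight at many scales, so we first remove some visits to make room. We combine list scheduling (Graham, 1966) with shifting (Hochbaum and Maass, 1985).

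*Proof of Theorem 2.* Take $k$ auxiliary machines. Assign the visits, in the order of the plan, each to a currently least loaded machine. The *level* of a visit is the load of that machine just before the assignment. Levels are non-decreasing along the plan.

Choose a machine and an offset $u$ uniformly at random. Delete the visits on that machine. Also delete the visits whose level lies in $[R_a/\Gamma,R_a)$ for some $a\ge1$. Each visit is deleted with probability at most $2/k$. A surviving visit belongs to block $0$ if its level is below $R_1/\Gamma$, and to block $a\ge1$ if its level lies in $[R_a,R_{a+1}/\Gamma)$.

Let $W_i$ be the set of surviving visits that end by time $b_i$ in the plan before these deletions. Let $n'_{ij}$ of them go to box $j$. Since $q_j$ is concave and $q_j(0)=0$,
$$\mathbb E\,q_j(n'_{ij})\ge(1-2/k)\,q_j(n_{ij}).\tag{6}$$

Serve function $i$ in the block of the last visit of $W_i$, or in block $0$ if $W_i$ is empty. These blocks are non-decreasing in $i$. If the block is $a\ge1$, the deleted machine had load at least $R_a$ before that visit. Thus
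$$c(W_i)\le b_i-R_a.\tag{7}$$

Suppose that function $i$ is served in block $a$ or earlier. Then all visits of $W_i$ have level below $R_{a+1}/\Gamma$. Counting on each machine separately gives two bounds.

- (a) At most $k\bigl(R_{a+1}/(\Gamma\theta_a)+1\bigr)=N$ visits of $W_i$ cost more than $\theta_a$.
- (b) The visits of $W_i$ of cost at most $\theta_{a+1}$ have total cost at most $k(R_{a+1}/\Gamma+\theta_{a+1})\le R_{a+1}/32$.

*Large visits.* For each visit to a box $j$, independently draw a uniform item of $O_j$. Let $B_i^a$ be the set of items drawn for the visits of $W_i$ that cost more than $\theta_a$, and let $B_0^a=\emptyset$. In block $a$, use the arc with $B_i=B_i^a$ for $i_0\le i\le i_1$ and $C'=B_{i_1}^{a+1}$. Conditions (5) follow from (a), (b) and (7), or from $c(W_i)\le b_i$ in block $0$. These arcs form a path.

*Small visits.* Fix a block $a\ge1$. We define $A_1,\dots,A_L$ from the boxes with $c_j\le\theta_a$.

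- For a wide box, add $O_j\times\{i\}$ to $A_\ell$, where $i$ is the first index in $I$ with $n'_{ij}\ge\ell$.
- For a single box, add $O_j\times\{i\}$ to every $A_\ell$, where $i$ is the first index in $I$ with $n'_{ij}=1$.

If there is no such index, add nothing.

Let $x=\frac1k\sum_\ell\mathbf 1_{A_\ell}$. A small visit of $W_i$ to a wide box contributes $c(O_j)/k\le c_j$ to $\mathrm{load}_i(x)$. By Lemma 1, the single boxes together contribute at most $k\kappa\theta_a\le R_a/2$. The small visits of $W_i$ cost at most $b_i-R_a-c(B_i)$ by (7), and at most $R_{a+1}/32$ by (b). Hence $x\in P$.

*Value.* The sets $B_i$ and $(A_\ell)_i$ come from different boxes, so they are disjoint. By (1) and $\sum_\ell\lambda_\ell\le1$,
$$f_i(B_i)+\sum_\ell\lambda_\ell f_i\bigl((A_\ell)_i\mid B_i\bigr)\ge\Delta_i(B_i)+\sum_\ell\lambda_\ell\Delta_i\bigl((A_\ell)_i\bigr).$$
Average over the drawn items, and consider the coefficient of $\Delta_i(O_j)$ on the right.

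- If $c_j>\theta_a$, it is $q_j(n'_{ij})$.
- For a wide box with $c_j\le\theta_a$, it is $1-(1-\frac1{k+1})^{n'_{ij}}\ge\frac k{k+1}q_j(n'_{ij})$, by (3) and the concavity of $p\mapsto1-(1-p)^r$.
- For a single box with $c_j\le\theta_a$, it is at least $(1-2^{-k})q_j(n'_{ij})$, by (3).

At most $m$ arcs of the path serve a function. By Observation 2 and (6), the expected weight of the path is at least $1-O(1/k)$ times (2), minus $\mathrm{OPT}/k$. The algorithm finds a path that is at least as heavy, and Observation 1 completes the proof. ∎

## 5 Hardness of approximation

**Theorem 3.** *No randomized algorithm with polynomially many value queries guarantees an expected ratio larger than $\alpha(\mathcal M)$ on a model $\mathcal M$, even with unlimited computation.*

The proof replaces each wide box by a function of the following kind.

**Observation 3.** *Let $K>s\ge1$ be integers. There is a number $D=D(K,s)$ such that, for every ground set and every subset $O$ of size $K$, some non-decreasing submodular function $g_O$ satisfies $g_O(O)=1-s/K$ and*
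$$g_O(S)=g^0(S):=\min\bigl\{1-(1-1/K)^{|S|},\ 1-s/K\bigr\}$$
*whenever $|S\cap O|\le s$ or $|S|\ge D$.*

*Proof.* Define
$$p(r)=(1-1/K)^{\min\{r,s\}}\Bigl(1-\frac{\max\{r-s,0\}}K\Bigr).$$
This function is non-negative, non-increasing and convex on $\{0,\dots,K\}$. Therefore
$$F(S)=1-p(|S\cap O|)\,(1-1/K)^{|S\setminus O|}$$
has non-negative marginal gains that do not increase with $S$. Truncation preserves both properties, so we may take $g_O=\min\{F,1-s/K\}$.

We have $p(K)\le s/K$, which gives the value at $O$. Also $F(S)\ge1-(1-1/K)^{|S|}$, with equality if $|S\cap O|\le s$. It suffices to choose $D$ with $(1-1/K)^D\le s/K$. ∎

*Proof of Theorem 3.* Suppose that the algorithm makes $O(n^s)$ queries when the other parameters are fixed. Take $k>s$ and a game of $\mathcal M$ whose wide boxes have at least $k$ cells. Write $w_j=\sum_i\omega_{ij}\varphi_i$.

For a single box $j$, let $V_j$ contain one item, and let $g_j$ be its indicator. For a wide box, let $V_j$ contain $\nu$ items, choose $O_j\subseteq V_j$ of size $k_j$ uniformly at random, and let $g_j=g_{O_j}$. Items of $V_j$ cost $c_j$. Give the function
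$$f_i(S)=\sum_j\omega_{ij}\,g_j(S\cap V_j)$$
the curve $\varphi_i$. This instance belongs to $\mathcal M$. Listing the single items and the sets $O_j$ in the order of the boxes shows that $\mathrm{OPT}$ is at least $1-s/k$ times the sweep value.

Fix the random bits of the algorithm, and run it with $g^0$ in place of each $g_{O_j}$. Consider the sets that it queries, together with the $n$ prefixes of its output. For each of these $O(\nu^s)$ sets, the true value differs with probability $O(\nu^{-s-1})$. Indeed, a fixed set of fewer than $D$ items would have to contain $s+1$ members of some $O_j$. So with probability $1-O(1/\nu)$, the run and the value of its output are the same on the true instance.

In that event, read the output as a plan, with an item of $V_j$ standing for a visit to box $j$. Since $g^0(S)\le q_j(|S|)$ and $w_j$ is non-increasing, summation by parts bounds the value of the output by the value of this plan. In the remaining event, the value is bounded independently of $\nu$.

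Letting $\nu\to\infty$ and taking the infimum over games bounds the ratio by $\alpha_k(\mathcal M)/(1-s/k)$. Finally, let $k\to\infty$. ∎

## 6 Evaluating the threshold

A family $\Phi$ is *scale-free* if, with each curve $\varphi$, it contains $t\mapsto\varphi(\sigma t)$ for every $\sigma>0$. We write $\alpha_{\rm unit}(\Phi)$ for its threshold with unit costs and $\alpha_{\rm cost}(\Phi)$ for its threshold with arbitrary costs. Clearly $\alpha_{\rm cost}\le\alpha_{\rm unit}$.

Our plans use *clocks*. A clock is a bounded, non-decreasing, right-continuous function $y\ge0$ that vanishes near $0$. It rings at a random time $U_y\le\infty$ with $\Pr[U_y\le\tau]=1-e^{-y(\tau)}$. For a curve $\varphi$, the expectation $\mathbb E\,\varphi(U_y)$ is an integral of such probabilities and their limits. It is therefore concave and non-decreasing in $y$, and it vanishes at $y=0$.

To run box $j$ on a clock $y_j$, generate visits in *virtual time* by a Poisson process with cumulative intensity $k_jy_j$. The plan executes all visits in order of virtual time. The successful visits to $j$ form a Poisson process with cumulative intensity $y_j$, independent of all other visits. In particular, the first success has virtual time distributed as $U_{y_j}$.

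A *stretch* is a clock $h$ with $\int_0^\infty h(u)u^{-2}\,du\le1$. Equivalently,
$$\int_0^\infty h(\tau/s)\,ds\le\tau\qquad\text{for all }\tau>0.\tag{8}$$
Define
$$H(\Phi)=\sup_{h\text{ a stretch}}\ \inf_{\varphi\in\Phi,\ \varphi(1)>0}\frac{\mathbb E\,\varphi(U_h)}{\varphi(1)} .$$

### 6.1 The price of non-uniform costs

**Theorem 4.** *Every scale-free family satisfies*
$$\frac{\alpha_{\rm unit}}{\alpha_{\rm unit}+1/e}\le\alpha_{\rm cost}\le\alpha_{\rm unit}.$$
*There is a scale-free family with $\alpha_{\rm unit}=1$ and $\alpha_{\rm cost}=e/(e+1)$.*

We need two lemmas. The first serves the boxes whose visits are short compared with their sweep times.

**Lemma 3.** *Let $\Phi$ be scale-free and $0\le\gamma<H(\Phi)$. There is a $k_0\ge1$ with the following property. For every game over $\Phi$ and every $D\ge0$, some random plan started at time $D$ gives $\mathbb E\,w_j(T_j)\ge\gamma w_j(d_j)$ for all boxes with $d_j\ge k_0(c_j+D)$.*

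*Proof.* Choose $\varepsilon>0$ and a stretch $h$ with $(1-\varepsilon)^2\,\mathbb E\,\varphi(U_h)\ge\gamma\varphi(1)$ for all $\varphi\in\Phi$. Let $h$ vanish below $u_0>0$. Run only the boxes in the statement, on the clocks $y_j(\tau)=(1-\varepsilon)h(\tau/d_j)$.

By (8), the visits up to virtual time $\tau$ have expected total cost at most $(1-\varepsilon)\tau$. Each of them belongs to a box with $d_j\le\tau/u_0$, and so $c_j+D\le\tau/(k_0u_0)$. The variance of the total cost is therefore at most $\tau^2/(k_0u_0)$.

For large $k_0$, Chebyshev's inequality shows that a first success at virtual time $\tau$ ends by real time $\tau$ with probability at least $1-\varepsilon$. Hence
$$\mathbb E\,w_j(T_j)\ge(1-\varepsilon)^2\,\mathbb E\,w_j(d_jU_h)\ge\gamma w_j(d_j),$$
where the last step uses that $\Phi$ is scale-free. ∎

**Lemma 4.** *Every scale-free family satisfies $\alpha_{\rm unit}(\Phi)=\min\{1,H(\Phi)\}$.*

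*Proof.* For the lower bound, take $\gamma<\min\{1,H(\Phi)\}$ and an integer $p$. Put $K_r=(2k_0)^r$, and consider a unit-cost game whose wide boxes have more than $K_p$ cells. For some $0\le r<p$, the boxes with $d_j\in(K_r,K_{r+1}]$ carry at most a $1/p$ fraction of the sweep value.

The boxes with $d_j\le K_r$ are single. Visit them in order, and then apply Lemma 3 with $D=K_r$. This serves all boxes with $d_j>K_{r+1}$, so $\alpha_{\rm unit}\ge(1-1/p)\gamma$.

For the upper bound, fix integers $k\ge2$ and $J,L\ge1$. Take $J$ boxes with $k$ cells and unit cost, so that $d_j=jk$. Let $\mathcal Y$ be the set of tuples of clocks $(y_1,\dots,y_J)$ that change only at positive integers, equal $L$ from time $JL(k-1)$ on, and satisfy $\sum_jy_j(t)\le t/(k-1)$. This set is a polytope.

Suppose that a plan makes $n_j(t)$ visits to box $j$ by time $t$. Put $y_j(t)=\min\{L,n_j(t)/(k-1)\}$ for $t<JL(k-1)$. This defines a point of $\mathcal Y$. Since $1-1/k\ge e^{-1/(k-1)}$,
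$$1-e^{-y_j(t)}\ge(1-e^{-L})\Pr[T_j\le t].$$
Let $\gamma=(1-e^{-L})\alpha_k$, where $\alpha_k$ refers to the unit-cost model. By the definition of $\alpha_k$, every finite non-negative combination of the inequalities
$$\mathbb E\,\varphi(U_{y_j})\ge\gamma\,\varphi(jk)\qquad(j\le J,\ \varphi\in\Phi)\tag{9}$$
holds at some point of $\mathcal Y$. The left sides are continuous and concave. By the minimax theorem and compactness, one point of $\mathcal Y$ satisfies all of (9).

For this point, let $S=\sum_{j\le J}1/j$ and $h(u)=\frac1S\sum_jy_j(jku)/j$. Applying (9) to the curves $\varphi(t/(jk))$ and using concavity gives $\mathbb E\,\varphi(U_h)\ge\gamma\varphi(1)$ for all $\varphi\in\Phi$. Splitting the following integral at $t=Jk$ gives
$$\int_0^\infty\frac{h(u)}{u^2}\,du=\frac kS\int_1^\infty\frac{\sum_jy_j(t)}{t^2}\,dt\le\frac1S\Bigl(\frac k{k-1}\ln(Jk)+L\Bigr)=:\rho .$$
Since $\rho\ge1$, the stretch $h/\rho$ shows that $H(\Phi)\ge\gamma/\rho$. Let $J$, then $L$, and then $k$ tend to infinity. ∎

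*Proof of Theorem 4.* Take $\gamma<\alpha_{\rm unit}\le H(\Phi)$ and a game whose wide boxes have at least $k_0$ cells. Lemma 3 with $D=0$ gives every wide box a $\gamma$ fraction of its sweep reward.

Use the plain plan with probability $p=\gamma/(\gamma+1/e)$, and the plan of Lemma 3 otherwise. A single box receives a fraction at least $p$. A wide box receives a fraction at least $p(1-1/e)+(1-p)\gamma=p$. This proves the lower bound.

For the example, let $\Phi$ consist of the rescalings of
$$\psi(t)=\begin{cases}1/\log_2(1+t),&t\ge1,\\2^{r^2},&2^{-r-1}<t\le2^{-r},\quad r=0,1,\dots\end{cases}$$

*Unit costs.* Consider the stretch $h(u)=2^{-q-1}\mathbf 1[u\ge2^{-q}]+L\,\mathbf 1[u\ge2L]$. Given $L$, there is an integer $p\ge0$ such that, for $s\ge2^p$,
$$\mathbb E\,\psi(sU_h)\ge(1-e^{-L})\psi(2Ls)\ge(1-e^{-L})^2\psi(s).$$
For $s\le2^p$ and a large enough integer $q$,
$$\mathbb E\,\psi(sU_h)\ge2^{-q-2}\psi(2^{-q}s)\ge2^{(q-p)^2-q-2}\psi(s)\ge\psi(s).$$
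Thus $H(\Phi)\ge1$, and $\alpha_{\rm unit}=1$ by Lemma 4.

*Arbitrary costs.* Take two boxes. The first has $k$ cells, cost $1$, and reward $w_1(t)=\psi(t)/\psi(k)$. The second is single, has cost $B-k$ with $B>2k$, and has reward
$$w_2(t)=\frac{\psi(2^{-r}t/B)}{e\,\psi(2^{-r})}.$$
This reward equals $1/e$ on $(B/2,B]$ and is at most $2^{1-2r}$ after time $B$. The sweep value is $1+1/e$.

In any plan, the first $N'$ visits to the first box earn at most $q_1(N')+\zeta_k$, where
$$\zeta_k=\frac1k\sum_{t=1}^k(w_1(t)-1)\to0\qquad(k\to\infty).$$
If the second box is not finished by time $B$, the plan earns at most $1+\zeta_k+2^{1-2r}$. Otherwise at most $k$ visits precede it, and the plan earns at most $q_1(k)+\zeta_k+1/e+w_1(B/2)$.

Letting $B$ and $r$, and then $k$, tend to infinity makes both bounds tend to $1$. So $\alpha_{\rm cost}\le e/(e+1)$, which matches the lower bound. ∎

### 6.2 Convex patience curves

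A budget with a non-increasing density on $(0,\infty)$ has a convex patience curve. Examples are exponential budgets, budgets uniform on $[0,b]$, and their mixtures. For this family, costs do not lower the threshold.

**Theorem 5.** *For the family of all convex patience curves, $\alpha_{\rm cost}=\alpha_{\rm unit}=16/25$.*

Put $\beta=16/25$. Let $h^*(u)=2\ln(5u/4)$ on $[4/5,4/3]$, with $h^*$ zero before this interval and constant after it. The ring time $U^*$ of this clock has density $2\beta/u^3$ on $[4/5,4/3]$. Direct integration gives
$$\int_0^\infty\frac{h^*(u)}{u^2}\,du=1,\qquad\Pr[U^*<\infty]=\beta,\qquad\mathbb E[U^*\mid U^*<\infty]=1.\tag{10}$$

By Jensen's inequality, it suffices to find each prize with probability $\beta$ and on time on average. Equation (10) suggests how to do this when all visits are short. An expensive single box is an obstacle, since it cannot be split and it delays every visit placed after it. The next lemma deals with such boxes.

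**Lemma 5.** *In every game with convex reward curves, the blind value is at least $\beta$ times the sweep value.*

*Proof.* Cut the sequence of boxes into segments. Measure positions from the start of the current segment, so that box $j$ occupies an interval $I_j$ of length $k_jc_j$. The segment ends with the first single box whose cost exceeds one third of the left endpoint of its interval. We call this box the *barrier*. If necessary, close the last segment with a barrier of zero reward.

We run the segments one after another, with independent randomness. Consider a segment whose barrier occupies $(a,a+\ell]$, so that $\ell>a/3$. Its plan has two phases.

*Phase 1* runs for virtual time $\tau\le9a/8$.

- A wide box uses the clock obtained by averaging $h^*(\tau/s)$ over $s\in I_j$.
- A single box other than the barrier is visited with probability $\beta$. The visit has virtual time $\frac45se^{x/2}$, where $s$ is uniform in $I_j$ and $x$ is uniform in $[0,\beta]$.

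The second rule stays within the phase, because $\frac45e^{\beta/2}<\frac98$. Under it, the probability $F_j(\tau)$ of a visit by virtual time $\tau$ is the average of $\min\{\beta,h^*(\tau/s)\}$ over $I_j$.

Thus the expected cost up to virtual time $\tau$ is at most $\Lambda(\tau)=\int_0^ah^*(\tau/s)\,ds$. We have $\Lambda(\tau)\le\tau$ by (8), and
$$\Lambda(9a/8)=\Bigl(\frac5{16}+2\ln\frac{45}{32}\Bigr)a\le a .$$

*Phase 2* visits the barrier with probability $\beta$. Otherwise it gives the wide boxes extra visits during a virtual time $\theta\in[0,1]$. Here a point $s$ has clock $2\theta$ if $s>27a/32$ and clock $0$ otherwise, and each wide box again uses the average over its interval. The expected extra cost up to $\theta$ is at most $5a\theta/16$.

The expected length of the plan for this segment is at most
$$a+\beta\ell+(1-\beta)\frac{5a}{16}\le a+\ell .$$
Hence each segment starts, in expectation, no later than in the sweep. By independence and convexity, we may measure time from the start of the segment. We now show that each box earns at least $\beta w_j(d_j)$.

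*The barrier* is visited with probability $\beta$, and then finishes at expected time at most $a+\ell$. Jensen's inequality gives the claim.

*Another single box* has $I_j=(s_0,s_0+c_j]$ with $c_j\le s_0/3$. Given a visit at virtual time $\tau$, its expected finishing time is at most $\tau-c_jF_j(\tau)+c_j$. Given that the box is visited, $F_j(\tau)$ is uniform in $[0,\beta]$, and $\tau$ has mean $\mu(s_0+c_j/2)$ with $\mu=\frac52(e^{8/25}-1)<0.943$. The expected finishing time is therefore at most
$$0.943\,(s_0+c_j/2)+0.68\,c_j\le s_0+c_j ,$$
and Jensen's inequality applies again.

*A wide box.* Define the *nominal time* of a success to be $\min\{\tau,a\}$ in Phase 1 and $a+5a\theta/16$ in Phase 2. Given the virtual time of the first success, its expected real time is at most its nominal time plus $c_j$.

Let $Z_s$ be the nominal time of the first ring of the clocks of the point $s$. By the concavity of $1-e^{-y}$, the nominal time of the box is stochastically at most $Z_s$ for a uniform $s\in I_j$. The midpoint of $I_j$ lies at least $c_j$ before its right end. So it suffices to find, for each $s$, an event of probability $\beta$ on which $Z_s$ has conditional mean at most $s$.

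If $s\le27a/32$, every finite value of $sU^*$ lies within Phase 1, and (10) provides the event.

Now let $s>27a/32$. The finite values of $sU^*$ beyond $9a/8$ are cut off. They have probability
$$p=\beta\Bigl(\frac{8s}{9a}\Bigr)^2-\frac9{25}<0.15 .$$
The first ring occurs in Phase 2 with probability $(p+\frac9{25})\cdot\frac9{25}(1-e^{-2})>p$. In that case $\theta$ has a decreasing density, so the mean nominal time is at most $37a/32$. As our event, take a ring in Phase 1 together with an independently chosen part, of probability $p$, of the first rings in Phase 2. This event has probability $\beta$.

We compare the integral of $Z_s$ over this event with $\mathbb E[sU^*;\,U^*<\infty]=\beta s$. The density of $sU^*$ is decreasing on its support, which contains $[a,9a/8]$. Let $g$ be its value at $9a/8$. Replacing the cut-off values by $37a/32$ adds at most $g(a/32)^2/2$. Replacing $\tau$ by $a$ on $[a,9a/8]$ saves at least $g(a/8)^2/2$. So the conditional mean is at most $s$, as required. ∎

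*Proof of Theorem 5.* Lemma 5 gives $\alpha_{\rm cost}\ge\beta$. By Lemma 4, it remains to show that $H(\Phi)\le\beta$.

Take the convex curve $\psi(u)=\max\{8/3-u,0\}$. For every stretch $h$,
$$\mathbb E\,\psi(U_h)=\int_0^{8/3}\bigl(1-e^{-h(u)}\bigr)\,du ,$$
and (10) gives $\mathbb E\,\psi(U^*)=\beta\psi(1)$.

Let $Q(u)=\int_u^{8/3}e^{-h^*(v)}\,dv$ for $u\le8/3$, and let $Q(u)=0$ afterwards. Then $Q(u)$ equals $8/5-u$ on $(0,4/5]$, $\beta/u$ on $[4/5,4/3]$, and $\frac9{25}(8/3-u)$ on $[4/3,8/3]$. Thus $Q(u)\le\beta/u$, with equality wherever $h^*$ increases.

By concavity, and since $\int u^{-1}\,dh=\int h(u)u^{-2}\,du\le1$,
$$\mathbb E\,\psi(U_h)-\mathbb E\,\psi(U^*)\le\int_0^{8/3}e^{-h^*}(h-h^*)\,du=\int Q\,dh-\int Q\,dh^*\le\beta-\beta=0 .$$
So no stretch achieves more than $\beta$ on $\psi$. ∎

Lemma 5 holds for boxes of every size. For convex curves, Algorithm 1 with $k=O(1/\varepsilon)$ therefore has expected ratio at least $16/25-\varepsilon$.

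## 7 Conclusions

In the value-oracle model, the approximability of max-submodular ranking is determined by a search game, whatever the allowed costs and budget distributions. For scale-free families, costs can lower the threshold by a factor of $1+1/e$, and by no more. For the family of all convex patience curves they do not lower it, and the threshold is $16/25$.

Algorithm 1 is not practical, since its running time has exponent $k^{O(k)}$, and we report no experiments. Reducing this dependence is one open problem. Others are to evaluate the threshold with costs for a single power-law curve, and to decide whether Theorem 3 extends to explicitly given functions under standard complexity assumptions.
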